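\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\intK}{\operatorname{int}K}
\newcommand{\Gs}{\mathcal G}
\newcommand{\Bb}{\mathcal B}

\title{Minimum-Time Escape from a Nonconvex Conic Field of View of a Reeds--Shepp Pursuer: Game Value for Speed Ratios up to $1/\sqrt2$, and up to $1$ for Half-Angles up to $150^\circ$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An omnidirectional evader with speed ratio $\nu\le1$ tries to leave the conic field of view of a Reeds--Shepp pursuer as early as possible. Ruiz solved this game for half-angles $\alpha<\pi/2$. We treat $\pi/2\le\alpha<\pi$. The whole cone is held when $\nu\le\sin\alpha$, and otherwise escape is possible only within two bounded lenses along the rays. Under a condition that holds for every $\alpha$ when $\nu\le1/\sqrt2$, and for every $\nu\le1$ when $\alpha\le150^\circ$, we determine exactly where the escape time is finite and prove that the game has a value in nonanticipative strategies at every state. There are three regimes. In the first, the value is the root of a scalar equation. In the other two, the pursuer must sometimes drive forward and chatter along a ray. The value is then the larger of two explicit times in one regime, and the value of a one-player control problem in the other. For convex cones we also show that a sampled or delayed evader cannot force an exit from the exceptional corner found by Ruiz.
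\end{abstract}

\section{Introduction}
A wide-angle sensor on a vehicle sees everything except a blind cone behind it, and an intruder escapes by entering that cone. We study this game when the vehicle is a Reeds--Shepp car \citep{reeds}, the evader is omnidirectional, and the field of view has half-angle $\alpha\ge\pi/2$. The payoff is the escape time, which the evader wants small and the pursuer large.

The closest work is that of \citet{ruizA}, for $\alpha<\pi/2$. For speed ratios $\sin\alpha<\nu\le1$ he finds the holding region and proves that the finite escape time, the first root of a scalar equation, is the value. The value exists at every state except one corner. He lists half-planes and nonconvex cones as separate problems. His later papers solve the case $\nu>1$ \citep{ruizB} and the game with a differential-drive pursuer and $\nu\le1$ \citep{ruizC}, both for $\alpha<\pi/2$. In the two Reeds--Shepp papers the optimal pursuer always reverses. In a nonconvex cone this can fail, because reversal brings the car closer to an evader behind it.

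Obtuse cones were studied for a forward-only car by \citet{lewin}. \citet{patsko1,patsko2} computed level sets for related games with car dynamics. Sliding along a nonusable ray occurs in \citet{lewin} and in \citet{ruizC}, where the escape time also diverges logarithmically. We take from \citet{ruizA} the scalar equation of the primary arcs and its use as a monotone certificate. The verification uses the extremal aiming of \citet{krasovskii}, a normal-cone condition of the kind studied by \citet{cardaliaguet}, and the invariance argument of \citet{bony}. Formula~\eqref{eq:W} below is in the spirit of the programmed iterations of \citet{chentsov}.

Our results on the value assume that
\begin{equation}\label{eq:H}
\nu\le1/\sqrt2\qquad\text{or}\qquad \nu\tan(\pi-\alpha)\ge\nu\arcsin\nu+\sqrt{1-\nu^2}-1 .\tag{H}
\end{equation}
The second alternative holds for all $\nu\le1$ when $90^\circ<\alpha\le150^\circ$. We prove the following.
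\begin{enumerate}[label=(\roman*)]
\item For $\pi/2\le\alpha<\pi$, the whole cone is held if $\nu\le\sin\alpha$. If $\sin\alpha<\nu\le1$, every state outside two explicit bounded lenses is held (Proposition~\ref{prop:kind}).
\item For $\pi/2<\alpha<\pi$, $\sin\alpha<\nu\le1$ and \eqref{eq:H}, the game has a value at every state, and the set on which it is finite is explicit (Theorems~\ref{thm:guar} and~\ref{thm:value}).
\item Under the same assumptions, the value is that of a one-player control problem. It reduces to an explicit expression in two of three regimes (Theorem~\ref{thm:value}). Inside the intermediate regime that expression is strictly too small at some states (Remark~\ref{rem:II}).
\item For $\alpha<\pi/2$ and $\sin\alpha<\nu\le1$, no sampled or delayed evader strategy forces an exit from the corner. This answers a question in \citet{ruizA} (Proposition~\ref{prop:corner}).
\end{enumerate}
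We do not determine the value when \eqref{eq:H} fails, which requires both $\nu>1/\sqrt2$ and $\alpha>150^\circ$.

Sections~\ref{sec:problem}--\ref{sec:kind} set up the game and its characteristics and bound the escape region. Section~\ref{sec:syn} builds and verifies the solution, and Section~\ref{sec:comp} compares it with the convex case. The appendices prove Propositions~\ref{prop:W2} and~\ref{prop:stable}.

\section{Problem formulation}\label{sec:problem}
We use the normalized model of \citet{ruizA}, in which the pursuer's maximum speed and minimum turning radius are $1$.

\paragraph{Reduced frame} The evader's position relative to the pursuer is the complex number $\xi=x+iz$, with $x$ measured to the pursuer's right and $z$ measured \emph{backward}. Put $\rho=|\xi|$, $\chi=\arg\xi$ and $\ip p\xi=\Re(\bar p\xi)$. The dynamics are
\begin{equation}\label{eq:dyn}
\dot\xi=u+iv-iw\xi,\qquad |u|\le\nu,\qquad |w|\le|v|\le1 .
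\end{equation}
Here $u\in\mathbb C$ is the evader's velocity, $v$ is the pursuer's speed and $w$ is its rate of turn to the right. In the notation of \citet{ruizA}, $z=-y$ and $w=-\omega_p$.

\paragraph{Cone and payoff} Let $\gamma=\pi-\alpha\in(0,\pi/2]$. The blind cone is $N=\{|x|\cos\gamma<z\sin\gamma\}$, and the field of view is the closed set $K=\mathbb C\setminus N$. The payoff is $t_f=\inf\{t\ge0:\xi(t)\notin K\}$. Controls are measurable. With $A$ and $B$ ranging over the nonanticipative strategies of the evader and the pursuer \citep{elliott}, the strategy values are
\[
V_E=\inf_A\sup_{(v,w)}t_f,\qquad V_P=\sup_B\inf_u t_f .
\]
The game is symmetric under $x\mapsto-x$, so we work in $x\ge0$.

\paragraph{Step strategies} A \emph{step strategy} holds a constant control between switching times. There are finitely many of these on bounded intervals, and each of them, with the control that follows, is determined by the trajectory up to that time. Sampled feedbacks are examples.

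A step strategy is nonanticipative. It can also be played against any nonanticipative strategy of the opponent: extend the current constant indefinitely, apply the opponent's strategy, find the next switching time, and repeat. Nonanticipativity ensures that later steps do not alter earlier ones. Hence a bound on $t_f$ that a step strategy guarantees against all measurable controls holds for both $V_E$ and $V_P$.

\section{Target manifold and usable part}
Let $d_s(\xi)=\Re(e^{is}\xi)=x\cos s-z\sin s$. For $\gamma\le s\le\pi/2$ the half-plane $\{d_s\ge0\}$ lies in $K$. Straight reversal, $(v,w)=(-1,0)$, gives
\begin{equation}\label{eq:straight}
\dot d_s\ge\sin s-\nu .
\end{equation}
The \emph{ray} is the right edge $\{i\rho e^{-i\gamma}:\rho\ge0\}$ of $N$, on which $d_\gamma=0$. Unless stated otherwise, $\sin\gamma<\nu\le1$.

We use the reverse turn $R$, with $(v,w)=(-1,1)$, and the forward turn $D$, with $(v,w)=(1,1)$. An \emph{$R$-path} is a solution of \eqref{eq:dyn} under $R$ and some evader control. On the ray, $R$ gives $\dot d_\gamma\ge\rho+\sin\gamma-\nu$. Let $I$ be the closed segment $\rho\le\nu-\sin\gamma$ of the ray, which is the usable part with its end points. Outside $I$, an $R$-path cannot reach the ray from $\intK$, and one that starts on the ray enters $\intK$ at once.

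Define
\[
\beta=\arcsin\nu,\quad m(s)=\nu s+\cos s-1,\quad k(s)=\frac{m(s)}{\sin s},\quad \mu=m(\gamma),\quad a=m(\beta),\quad b=\nu\tan\gamma .
\]
Then $\gamma<\beta$ and $0<\mu<\min(a,b)$, and \eqref{eq:H} says that $\nu\le1/\sqrt2$ or $a\le b$. The constant $a$ is also the critical capture radius of the homicidal chauffeur game \citep{isaacs}.

\begin{lemma}[Constants]\label{lem:const}
The function $k$ is strictly decreasing on $(0,\beta]$. Moreover $\nu^2/2\le a\le\nu^2$, and $k(\beta)=a/\nu$ increases with $\nu$ up to $\pi/2-1<\tan30^\circ$.
\end{lemma}
\begin{proof}
The function $k'\sin^2s=\nu\sin s-1+\cos s-\nu s\cos s$ vanishes at $0$, has derivative $(\nu s-1)\sin s$, and equals $-a\cos\beta\le0$ at $\beta$. It is therefore negative on $(0,\beta)$. The other claims follow because $da/d\nu=\beta$ is increasing and lies in $[\nu,\pi\nu/2]$.
\end{proof}

\section{Hamiltonian and characteristic arcs}
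Without the running cost, the Hamiltonian is
\begin{equation}\label{eq:Ham}
H(\xi,p)=\min_u\max_{(v,w)}\ip p{\dot\xi}=-\nu|p|+|\ip pi|+|\ip p{-i\xi}| .
\end{equation}
For $p=e^{i\sigma}$ the switching functions are $\ip pi=\sin\sigma$ and $\ip p{-i\xi}=\rho\sin(\chi-\sigma)$. The arcs of $R$ and $D$ are described by
\[
Y_R(\sigma;\xi)=e^{-i\sigma}(\xi+1)-1-\nu\sigma,\qquad Y_D(\sigma;\xi)=e^{-i\sigma}(\xi-1)+1-\nu\sigma
\]
and their real parts
\[
F_R=\ip{e^{i\sigma}}\xi+m(-\sigma),\qquad F_D=\ip{e^{i\sigma}}\xi-m(\sigma)=F_R+2(1-\cos\sigma).
\]
Primes denote derivatives in $\sigma$. In both cases $F'=\Im Y-\nu$, and $F_D''=1-F_D-\nu\sigma$. Along an $R$-path,
\begin{equation}\label{eq:Ydot}
\frac d{dt}Y_R(\sigma-t;\xi(t))=\nu+e^{-i(\sigma-t)}u(t).
\end{equation}
Thus $F_R(\sigma-t;\xi(t))$ never decreases. It is constant exactly when $u=-\nu e^{i(\sigma-t)}$ almost everywhere, and then $Y_R$ is constant too. We call this path the \emph{characteristic with normal $\sigma$}.

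Let $x,z>0$. The function $F_R'=z\cos\sigma-(1+x)\sin\sigma-\nu$ is positive on $[-\pi/2,-\beta]$ and negative at $\pi/2$. It has exactly one zero $\sigma_0(\xi)$ in $[-\pi/2,\pi/2]$, and $F_R''<0$ on $[\sigma_0,\pi/2]$. Also $\sigma_0\le0$ if and only if $z\le\nu$.

\section{Game of kind}\label{sec:kind}
Define the \emph{lens} $L$ and its closed version by
\[
\Phi(\xi)=\max_{-\beta\le\sigma\le0}F_R(\sigma;\xi),\qquad L=\{d_\gamma\ge0,\ \Phi<a\},\qquad \bar L=\{d_\gamma\ge0,\ \Phi\le a\}.
\]
Taking $\sigma=-\beta$ and $\sigma=0$ gives $d_\beta\le0$ and $x\le a$ on $\bar L$. So $\bar L$ is compact and convex, and all its points except the apex have $x,z>0$. (For $\nu=1$ this also uses $F_R'(-\beta)>0$ on the positive $x$-axis.)

Let $L_0=\bar L\cap\{z\le\nu\}$. The \emph{barrier} $\Bb$ is the set of nonzero points of $L_0$ with $\Phi=a$. On it $Y_R(\sigma_0)=a+i\nu$, so it is the part in $K$ of the involute
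\[
\xi=e^{it}-1+\nu te^{i(t-\beta)},\qquad 0<t\le\beta,\qquad\sigma_0=t-\beta .
\]
For $x,z>0$ the maximum defining $\Phi$ is attained only at $\sigma=\min(\sigma_0,0)$. Hence, along $R$-paths in this quadrant,
\begin{equation}\label{eq:Phidot}
\dot\Phi=\ip{e^{i\sigma}}{\dot\xi}\ge F_R'(\sigma)\ge0 .
\end{equation}

\begin{proposition}[Game of kind]\label{prop:kind}
Let $\pi/2\le\alpha<\pi$.
\begin{enumerate}[label=(\alph*)]
\item If $\nu\le\sin\alpha$, straight reversal holds every state of $K$ forever.
\item If $\sin\alpha<\nu\le1$, a step strategy with at most one switch holds forever every state of $K\cap\{x\ge0\}$ outside $L$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Apply \eqref{eq:straight} with $s=\gamma$, and use symmetry.

(b) On $I\setminus\{0\}$ we have $F_R'(-\gamma)=\rho+\sin\gamma-\nu\le0$. So $\sigma_0\le-\gamma$ and $\Phi\le m(-\sigma_0)<a$ there. Let the pursuer play $R$ while $d_\beta<0$. In this phase $x,z>0$, and $\Phi\ge a$ by \eqref{eq:Phidot}. The path therefore avoids $I\setminus\{0\}$ and stays in $K$. Once $d_\beta\ge0$, straight reversal preserves this inequality by \eqref{eq:straight}.
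\end{proof}

\section{Synthesis for the slower or equally fast evader}\label{sec:syn}
In this section $\sin\alpha<\nu\le1$ and \eqref{eq:H} holds. By Lemma~\ref{lem:const} there are three regimes:
\[
\text{I: }\ k(\gamma)\le\tan\gamma,\qquad \text{II: }\ k(\beta)\le\tan\gamma<k(\gamma),\qquad \text{III: }\ \tan\gamma<k(\beta).
\]
Regime III is the case $a>b$, and it is the only one that \eqref{eq:H} restricts.

\subsection{Primary family and the fan at the apex}
For $\xi\in L_0$ define
\begin{equation}\label{eq:G}
G(\tau;\xi)=\max_{\gamma\le s\le\beta}\bigl[F_R(\tau-s;\xi)-m(s)\bigr],\qquad W_1(\xi)=\inf\{\tau>0:G(\tau;\xi)<0\}.
\end{equation}
Up to sign, the term $s=\gamma$ is the scalar function of \citet{ruizA}. The other terms describe a fan of arcs that end at the apex.

\begin{proposition}[Reverse time]\label{prop:W1}
Let $\xi\in L_0$.
\begin{enumerate}[label=(\roman*)]
\item We have $W_1\le\beta$, with $G>0$ on $(0,W_1)$ and $G<0$ on $(W_1,\pi/2+\gamma]$. The function $W_1$ is continuous in $(\xi,\nu)$, has convex sublevel sets and vanishes exactly on $I$. If $x\ge\mu$ then $W_1\ge\gamma$, strictly if $x>\mu$.
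\item If $\tau=W_1>0$, the maximizer $s$ in \eqref{eq:G} is unique. We call $s$ the \emph{label} and $\sigma=\tau-s$ the \emph{normal} of $\xi$. They satisfy
\begin{equation}\label{eq:Ylabel}
Y_R(\sigma;\xi)=m(s)+i(\sin s+\rho_f),\qquad\rho_f\ge0,\quad \rho_f=0\text{ if }s>\gamma .
\end{equation}
The label is $\beta$ exactly on $\Bb$, where $\sigma=\sigma_0$.
\item Every $R$-path from $\xi$ stays in $K$ up to time $W_1$, and $t+W_1$ is nondecreasing along $R$-paths in $L_0$. The characteristic with normal $\sigma$ stays in $L_0$ until it reaches $I$, and both $t+W_1$ and the label are constant along it.
\end{enumerate}
\end{proposition}
\begin{proof}
With $Z=e^{-i\tau}(\xi+1)-1$ we have
\begin{equation}\label{eq:Z}
Y_R(\tau-s;\xi)=e^{is}Z-\nu\tau+m(s)+i\sin s,\qquad G=\max_sd_s(Z)-\nu\tau .
\end{equation}
At the apex, $G=\max_s[m(s-\tau)-m(s)]<0$ on $(0,\pi/2+\gamma]$. Let $\xi\ne0$ and let $\tau$ be a zero of $G$ in this interval. The sinusoid $s\mapsto d_s(Z)$ has a positive maximum on an interval shorter than $\pi/2$. So the maximizer $s$ is unique, and $G_\tau=F_R'(\sigma)$ with $\sigma=\tau-s$. There are three cases.
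\begin{itemize}
\item If $\gamma<s<\beta$, stationarity gives $F_R'(\sigma)=\sin s-\nu<0$.
\item If $s=\gamma$, one-sided optimality gives $\Im Y_R\ge\sin\gamma$. Also $F_R(\sigma)=\mu\le F_R(-\gamma)$ and $\sigma>-\gamma$, so $F_R'(\sigma)<0$.
\item If $s=\beta$, then $F_R(\sigma)=a\ge\Phi=F_R(\sigma_0)$. So $\xi\in\Bb$ and $\sigma=\sigma_0$.
\end{itemize}
In each case \eqref{eq:Ylabel} holds.

Let $\tau_B=\sigma_0+\beta\in(0,\beta]$. By \eqref{eq:Z}, $Z=(\nu\tau_B+\Phi-a)e^{-i\beta}$ at $\tau_B$. Hence $G(\tau_B)\le0$, with equality exactly on $\Bb$. On $\Bb$, the choice $s=\tau-\sigma_0$ shows that $G>0$ just before $\tau_B$, and every term in \eqref{eq:G} decreases strictly after $\tau_B$. So $G$ passes from positive to negative at each of its zeros.

This proves (ii) and the sign pattern in (i). Continuity follows from that pattern, and so does convexity of the sublevel sets, since $G$ is convex in $\xi$. Next, $G(0)=d_\gamma(\xi)$, and $G_\tau(0)=\rho+\sin\gamma-\nu$ on the ray. With continuity this gives $\{W_1=0\}=I$. The last claim of (i) follows from $G(\gamma)\ge x-\mu$.

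By \eqref{eq:Ydot}, $G(\tau-t;\xi(t))\ge G(\tau;\xi)$ along $R$-paths. Taking $\tau=t$ and $\tau=t+W_1(\xi(t))$ gives the first two claims of (iii). Along the characteristic, \eqref{eq:Ylabel} and \eqref{eq:Z} give $Z=(\nu(\tau-t)+i\rho_f)e^{-is}$. So $G(\tau-t;\xi(t))=0$, with the same maximizer $s$. Since $\dot z\le\nu-1-x<0$, the path could leave $L_0$ only through $I$ or $\Bb$. It meets $\Bb$ only if $s=\beta$, and then it runs along $\Bb$ to the apex.
\end{proof}

\subsection{Forward motion and the sliding arc}
In regimes II and III the pursuer has a second plan: drive forward until the state reaches the ray, keep it there, and reverse only when $x=\mu$. On the ray, $u=-\nu$ and $w=1$ give $\dot x=-(b-x)\cot\gamma$. We therefore put
\[
T(x)=\gamma+\tan\gamma\,\log\frac{b-\mu}{b-x}\qquad(\mu\le x<b),
\]
with $T=\gamma$ for $x\le\mu$ and $T=+\infty$ for $x\ge b$. For $\xi\in\bar L$ with $x\ge\mu$ define
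\begin{equation}\label{eq:W2}
W_2(\xi)=\min_{0\le\sigma\le\bar\sigma}\bigl[\sigma+T(F_D(\sigma;\xi))\bigr],\qquad\bar\sigma=\arctan\frac{1-x}z .
\end{equation}
The interval $[0,\bar\sigma]$ is the part of $[0,\pi/2]$ on which $F_D''\ge0$. Set $W_2=0$ for $x<\mu$, and $W_2\equiv0$ in regime I. For $F=F_R$ or $F_D$, wherever $\mu<F<b$,
\begin{equation}\label{eq:Tder}
\frac d{d\sigma}\bigl[\sigma+T(F(\sigma))\bigr]=-\frac{d_\gamma(Y(\sigma))}{(b-F(\sigma))\cos\gamma}.
\end{equation}

\begin{proposition}[Forward time]\label{prop:W2}
In regimes II and III under \eqref{eq:H}, let $\xi\in\bar L$, $x\ge\mu$ and $W_2(\xi)<\infty$. The minimizer $\sigma_2$ in \eqref{eq:W2} is unique. Write
\[
Y_2=Y_D(\sigma_2;\xi)=x_2+iz_2,\qquad g_2=\nu-z_2,\qquad q_2=1-x_2-\nu\sigma_2 .
\]
\begin{enumerate}[label=(\roman*)]
\item We have $x_2\ge\mu$ and $d_\gamma(Y_2)\ge0$, with equality in at least one. Moreover $\sigma_2=0$ if and only if $x=\mu$ or $\xi$ is on the ray.
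\item We have $g_2>0$, $q_2>0$, $\sigma_2\le\chi$ and $\sigma_2<\beta$.
\item The functions $\sigma_2$ and $W_2$ extend from $\bar L\cap\{x\ge\mu\}$ to a neighbourhood of $\xi$, with $\sigma_2$ Lipschitz and $W_2$ of class $C^1$. There $\nabla W_2=e^{i\sigma_2}/g_2$, so that for $w=1$
\begin{equation}\label{eq:W2dot}
\frac d{dt}(t+W_2)=\frac{\nu+\ip{e^{i\sigma_2}}u-(1-v)\sin\sigma_2}{g_2}.
\end{equation}
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:W2}.

\subsection{The escape time}
The minimum \eqref{eq:W2} is a continuous function of $(\xi,\nu)$ with values in $[\gamma,\infty]$. It equals $\gamma\le W_1$ on $x=\mu$. It equals $+\infty$ where $z\ge\nu$, because there $F_D\ge x\ge b$ on $[0,\bar\sigma]$. Hence
\[
U=\max(W_1,W_2),
\]
with $U=+\infty$ on $\bar L\setminus L_0$, is continuous on $\bar L$. It is also continuous in $\nu$ within regime I and within the union of regimes II and III. On $\{W_1\le\gamma\}$ it equals $W_1$.

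The pursuer may also reverse for a while before choosing a plan. For $\xi\in L$ define
\begin{equation}\label{eq:W}
W(\xi)=\inf\ \max_{0\le t\le t_1}\bigl[t+U(\xi(t))\bigr],
\end{equation}
where the infimum is over $t_1\ge0$ and $R$-paths in $L$ from $\xi$ with $W_1(\xi(t_1))<\gamma$. This is a control problem for the evader alone, with linear dynamics and an explicit cost. Clearly $W\ge U$. Put $W=+\infty$ on the rest of $K\cap\{x\ge0\}$, and extend $W$ to $K$ by symmetry.

\subsection{Verification}
Let $\Gs=\{(\tau,\xi):\xi\in\bar L,\ U(\xi)\le\tau\}$. An $R$-path from $\xi$ is \emph{feasible} for $(\tau,\xi)$ if it ends on $I$ and $(\tau-t,\xi(t))\in\Gs$ throughout. Let $S$ be the set of pairs that have a feasible path, and let $S_\tau$ be its section at $\tau$.

By compactness of $R$-paths, $S$ is closed. Its sections increase with $\tau$. By Proposition~\ref{prop:W1}(iii), it contains every pair of $\Gs$ with $W_1\le\gamma$. A \emph{proximal normal} at $\eta\in S$ is a vector $\zeta$ such that $\eta$ is a point of $S$ nearest to $\eta+\varepsilon\zeta$ for some $\varepsilon>0$.

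The set $S$ is defined through the single pursuer control $R$. The main step, proved in Appendix~\ref{app:stable}, is that the evader can keep to it against every pursuer control.

\begin{proposition}[Stability]\label{prop:stable}
Assume \eqref{eq:H}. Let $(\tau,\xi)\in S$ with $\xi\in\intK$, and let $(-\lambda,p)$ be a proximal normal there. Then $\lambda+H(\xi,p)\le0$. In regime III, $S$ contains every $(\tau,\xi)\in\Gs$ with $\xi\in\intK$.
\end{proposition}

\begin{theorem}[Guarantees]\label{thm:guar}
Let $\pi/2<\alpha<\pi$ and $\sin\alpha<\nu\le1$, assume \eqref{eq:H}, and let $\xi\in K$.
\begin{enumerate}[label=(\roman*)]
\item For every $M<W(\xi)$, a step strategy of the pursuer ensures $t_f\ge M$ against every evader control.
\item For every $M>W(\xi)$, a sampled feedback of the evader, depending on time and state, ensures $t_f\le M$ against every pursuer control. In regime III with $\xi\in L$, this holds for every $M>U(\xi)$.
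\end{enumerate}
\end{theorem}
\begin{proof}
By symmetry and Proposition~\ref{prop:kind} we may take $\xi\in L$.

\emph{(i) Pursuer.} Fix $M'\in(M,W(\xi))$. If $\Phi$ ever reaches $a$, the pursuer holds the state forever by Proposition~\ref{prop:kind}(b). Subject to this rule, it plays $R$ until the first time $t_0$ with $t_0+U\ge M'$. By \eqref{eq:W}, the path does not enter $\{W_1<\gamma\}$ before $t_0$, so it has not left $K$. If $U=W_1$ at $t_0$, the pursuer continues with $R$, and Proposition~\ref{prop:W1}(iii) applies.

Otherwise $x>\mu$ and $W_2\ge M'-t_0$. For a small $\delta>0$ the pursuer now plays $D$ until $d_\gamma=0$, then $R$ until $d_\gamma=\delta$, and repeats until $x=\mu$. The state stays in $K$, because the points of the ray with $x\ge\mu$ lie outside $I$. The switching times do not accumulate, because speeds are bounded on $\bar L$.

On the compact set $\bar L\cap\{x\ge\mu,\ W_2\le M'\}$, the function $g_2$ has a positive minimum, and $\sigma_2$ is continuous and vanishes on the ray. The control $R$ is used only where $d_\gamma\le\delta$. By \eqref{eq:W2dot}, $\min(W_2,M')$ therefore decreases at rate at most $1+\kappa$, where $\kappa\to0$ as $\delta\to0$. If $x=\mu$ is reached at time $t_0+t'$, then $\gamma\ge M'-t_0-(1+\kappa)t'$. From there $R$ holds the state for a further time $\gamma$. Thus $t_f\ge M'/(1+\kappa)\ge M$ for small $\delta$.

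\emph{(ii) Evader.} Fix $\tau\in(W(\xi),M)$, and let $S^\delta$ be the set $S$ for the speed $\nu-\delta$. A small decrease of $\nu$ preserves \eqref{eq:H} and the regime. We claim that $(\tau,\xi-i\delta)\in S^\delta$ for small $\delta>0$.

Take a path in \eqref{eq:W} of cost less than $\tau$, with control $u$. Start from $\xi-i\delta\in\intK$ with the control $(1-\delta/\nu)u$. The original path is a compact subset of $L$. By continuity of $\Phi$, $a$, $W_1$ and $U$, the new path satisfies the constraints for $\nu-\delta$ until it reaches $\{W_1\le\gamma\}$, which it does by time $t_1$. This proves the claim. In regime III the claim holds for every $\tau>U(\xi)$, by the last part of Proposition~\ref{prop:stable}.

Fix such a $\delta$. During play put $\tilde\xi(t)=\xi(t)-i\delta$ and $\eta(t)=(\tau-t,\tilde\xi(t))$, so that
\[
\dot{\tilde\xi}=u+w\delta+iv-iw\tilde\xi .
\]
At time $jh$ the evader chooses a point $(\tau_j,\xi_j)\in S^\delta$ nearest to $\eta(jh)$. It writes $\eta(jh)-(\tau_j,\xi_j)=(-\lambda,p)$ and holds $u=-\nu p/|p|$ for one period, with $u=0$ if $p=0$. Suppose that $\xi_j\in\intK$. Since $\ip p{ip}=0$, Proposition~\ref{prop:stable} for $\nu-\delta$ gives, for all $(v,w)$,
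\[
\lambda+\ip p{u+w\delta+iv-iw\tilde\xi(jh)}\le\lambda-(\nu-\delta)|p|+\ip p{iv-iw\xi_j}\le0 .
\]
States and speeds are bounded on $[0,\tau+1]$, uniformly in the controls. So the squared distance from $\eta$ to $S^\delta$ grows by $O(h^2)$ in that period. The distance is therefore $O(\sqrt h)$ up to and including the first index $j$ with $\xi_j$ on the ray.

Since $S^\delta\subset\{\tau\ge0\}$, such an index occurs by time $\tau+O(\sqrt h)$. The state is then within $O(\sqrt h)$ of $\xi_j+i\delta$, whose distance from $K$ is $\delta\sin\gamma$. For small $h$ the state has left $K$ before time $M$.
\end{proof}

\begin{theorem}[Value of the game]\label{thm:value}
Let $\pi/2<\alpha<\pi$ and $\sin\alpha<\nu\le1$, and assume \eqref{eq:H}. Then
\[
V_E=V_P=W\quad\text{at every state of }K .
\]
In the half $x\ge0$, the value has the following form.
\begin{enumerate}[label=\textup{\Roman*.}]
\item In regime I, $\{W<\infty\}=L$, and $W=W_1$ on $L$.
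\item In regime II, $\{W<\infty\}=L$, and $W$ is given on $L$ by \eqref{eq:W}.
\item In regime III, $\{W<\infty\}=L\cap\{\min_{[0,\bar\sigma]}F_D<b\}$, and $W=\max(W_1,W_2)$ on $L$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both guarantees in Theorem~\ref{thm:guar} use step strategies, so $V_E=V_P=W$ by Section~\ref{sec:problem}.

On $L\cap I$ the value is zero. From any other point of $L\cap L_0$, the characteristic of Proposition~\ref{prop:W1} has label less than $\beta$, so it stays in $L$ until it has entered $\{W_1<\gamma\}$. In regimes I and II we have $L\subset L_0$. In regime I this path has cost $W_1$. In regime II its cost is finite, because $x<a\le b$ and $W_2\le T(x)$ on $L$. In regime III the two guarantees give $W\le U$, hence $W=U$, and \eqref{eq:W2} shows where $U$ is finite.
\end{proof}

\begin{remark}[The infimum is needed in regime II]\label{rem:II}
Suppose $k(\beta)<\tan\gamma<k(\gamma)$, and let $s\in(\gamma,\beta)$ satisfy $k(s)=\tan\gamma$. The point $P=m(s)+i\sin s$ is on the ray. It lies in $L$, because $F_R(\sigma;P)=m(s-\sigma)-\nu s(1-\cos\sigma)$ is increasing at $\sigma=s-\beta$, so that $\Phi(P)\le m(s-\sigma_0)<a$. We have $W_1(P)=s<T(m(s))=W_2(P)$, since $(T\circ m)'>1$ on $(\gamma,s)$.

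Move outward along the ray to the first point $P'$ with $W_1=W_2$ or $\Phi=a$. Its normal $\sigma$ is nonzero, since otherwise \eqref{eq:Ylabel} would give $P'=P$. By \eqref{eq:Ydot}, a feasible path for $(U(P'),P')$ would have to begin along the characteristic. But there \eqref{eq:W2dot} gives $t+W_2$ the initial slope $\nu(1-\cos\sigma)/g_2>0$. So $(U(P'),P')\notin S$. As $S$ is closed, $W>U$ at all points of $L$ near $P'$.
\end{remark}

\begin{remark}[An infinite value without a holding strategy]\label{rem:Q}
In regime III the point $Q=b+i\nu$ of the ray lies in $L$, and $W(Q)=+\infty$. Against $u=-\nu$, the state satisfies $\dot x\le(x-b)\cot\gamma$ in $K$ near $Q$, so $x\le b$. Keeping $x=b$ would require $z=\nu$, $w=1$ and $v=b<1$, which violates $|w|\le|v|$. The state therefore exits or reaches a point of $L$ with $x<b$, where $W$ is finite. From $Q$ the pursuer can guarantee any finite time, but no strategy holds the evader forever.
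\end{remark}

\section{Comparison with the convex cone}\label{sec:comp}
For $\alpha<\pi/2$ the barrier starts at the outer end of the usable part, and the escape region is a dart around the front axis \citep{ruizA}. Here the barrier starts at the apex, and the two lenses are disjoint. In regime III the finite region is also cut off by an arc of the involute $\xi=1+e^{i\sigma}(b-1+\nu\sigma+i\nu)$ issued from $Q$. On that arc $\min F_D=b$, and the value diverges logarithmically as it is approached.

In the convex case the two barrier branches meet at a corner $c$ with $V_E(c)<V_P(c)=+\infty$. By Theorem~\ref{thm:value}, no such state exists in our range. \citet[Remark~2]{ruizA} asks whether a sampled evader can attain the finite time $V_E(c)$ approximately, and in his conclusion he raises the corner problem for delayed strategies. Such an evader guarantees no finite time at all.

\begin{proposition}[The corner with sampling or delay]\label{prop:corner}
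Let $0<\alpha<\pi/2$ and $\sin\alpha<\nu\le1$. Let $A$ be an evader strategy such that, for some $h>0$ and all $j\ge0$, its output on $[0,(j+1)h)$ depends only on the pursuer's control on $[0,jh)$. Then some pursuer control gives $t_f=+\infty$ against $A$ from $c$.
\end{proposition}
\begin{proof}
By \citet[Theorem~1 and Corollary~1]{ruizA}, there is a nonanticipative pursuer strategy $B^*$ that gives $t_f=+\infty$ from $c$ against every measurable evader control. The strategy $A$ fixes $u$ on $[0,h)$. Then $B^*$ fixes the pursuer's control on $[0,h)$, then $A$ fixes $u$ on $[h,2h)$, and so on. The resulting control satisfies $u=A[B^*[u]]$, so $B^*[u]$ is the required pursuer control.
\end{proof}

\section{Conclusion and future work}
The value theorem for a slower or equally fast evader extends from convex cones to all half-angles up to $150^\circ$, and to all half-angles below $180^\circ$ when $\nu\le1/\sqrt2$. In the nonconvex range covered, the value exists at every state, and each player approaches it by observing only the state.

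Two problems remain. We have no closed form for \eqref{eq:W} in regime II. When \eqref{eq:H} fails, Proposition~\ref{prop:kind} still confines escape to the lenses, but our proof of Proposition~\ref{prop:W2}(ii) does not apply and we have not found the value.

\appendix
\section{Proof of Proposition~\ref{prop:W2}}\label{app:W2}
\emph{The minimizer.} The function $T$ is convex and nondecreasing, and $F_D$ is strictly convex on $[0,\bar\sigma]$. So $\sigma+T(F_D)$ is convex. It is strictly convex where $\mu<F_D<b$ and has slope $1$ where $F_D<\mu$. Hence $\sigma_2$ is unique, $\mu\le x_2<b$, and $F_D>\mu$ on $[0,\sigma_2)$.

If $\sigma_2=0$, then $Y_2=\xi$ and $d_\gamma(Y_2)\ge0$. Otherwise the left derivative and \eqref{eq:Tder} give the same inequality. Thus
\begin{equation}\label{eq:g2}
g_2\ge\nu(1-x_2/b)>0 .
\end{equation}
By convexity, $\Re Y_D$ decreases strictly and $\Im Y_D$ increases on $[0,\sigma_2]$. So $x_2\le x\le a$, and $d_\gamma(Y_D)>0$ on $[0,\sigma_2)$. We next show that $\sigma_2<\bar\sigma$, which means $q_2>0$, and that $\sigma_2\le\chi$.

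\emph{The case $\nu\le1/\sqrt2$.} On $\bar L$ we have $\chi\ge\pi/2-\beta\ge\beta$, so $F_D'(\chi)=\sin\chi-\nu\ge0$. Since $\bar\sigma$ maximizes $F_D'$, also $F_D'(\bar\sigma)\ge0$. But $F_D'<0$ on $[0,\sigma_2]$, and both claims follow.

\emph{The case $a\le b$, first claim.} Suppose $\sigma_2=\bar\sigma$. Then $\nu\sigma_2=1-x_2$ and $1-x=z_2\sin\sigma_2$. Also $az_2\le bz_2\le\nu x_2$. Therefore
\[
a(1-a)\le a(1-x)\le x_2\,\nu\sin\sigma_2\le x_2\sin(1-x_2).
\]
If $a\le1/2$, this contradicts $x_2\sin(1-x_2)<x_2(1-x_2)\le a(1-a)$. If $1/2<a\le\pi/2-1$, the left side exceeds $0.244$. However, $(1-t)\sin t<0.244$ on $[0,1]$: use $t(1-t)\le0.2436$ for $t\le0.42$, and $\sin t\le0.975\,t$ for $t\ge0.42$. This is again a contradiction.

\emph{The case $a\le b$, second claim.} Suppose $\chi<\sigma_2$. We have $Y_D(\chi)=\rho-m(\chi)+i\sin\chi$. From $F_D'(\chi)<0$ we get $\chi<\beta$. Then $d_\gamma(Y_D(\chi))>0$ and Lemma~\ref{lem:const} give
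\[
\rho>m(\chi)+\sin\chi\tan\gamma\ge2k(\beta)\sin\chi\ge\nu\sin\chi .
\]
For $\sigma=\max(0,\beta-2\chi)$ it follows that
\[
a\ge F_R(-\sigma)=\rho\cos(\chi+\sigma)+m(\sigma)>k(\beta)\bigl[2\sin\chi\cos(\chi+\sigma)+\sin\sigma\bigr]=\frac a\nu\sin(2\chi+\sigma).
\]
This forces $2\chi>\pi-\beta$, so $\tan\chi>\cot(\beta/2)\ge1/\nu$. Hence $\rho>\cos\chi$ and $F_D''(\chi)=\cos\chi-\rho<0$. This contradicts $\chi<\bar\sigma$.

\emph{Conclusion.} Since $z_2=\sin\sigma_2+\rho\sin(\chi-\sigma_2)<\nu$, we get $\sigma_2<\beta$. If $x_2>\mu$, the right derivative at $\sigma_2<\bar\sigma$ gives $d_\gamma(Y_2)=0$. So $\sigma_2$ is the first zero of $\min\{F_D-\mu,\ d_\gamma(Y_D)\}$, which proves (i).

The two functions in this minimum have negative derivatives at $\sigma_2$, namely $-g_2$ and $-g_2\cos\gamma-q_2\sin\gamma$. The implicit function theorem gives the Lipschitz extension of $\sigma_2$. On the branch $F_D=\mu$ we have $\nabla W_2=\nabla\sigma_2=e^{i\sigma_2}/g_2$. On the other branch, stationarity gives $\nabla W_2=T'(x_2)e^{i\sigma_2}=e^{i\sigma_2}/g_2$. The gradients agree where the branches meet, so $W_2$ is $C^1$. Substituting \eqref{eq:dyn} gives \eqref{eq:W2dot}.\qed

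\section{Proof of Proposition~\ref{prop:stable}}\label{app:stable}
Lemmas~\ref{lem:sign}--\ref{lem:K2} compare the normals of the reverse and forward arcs. Lemmas~\ref{lem:easy}--\ref{lem:hull} use them to describe the boundary of $S$. We assume \eqref{eq:H} throughout. Lemma~\ref{lem:sign} concerns all regimes, and Lemmas~\ref{lem:K1}--\ref{lem:hull} concern regimes II and III.

We begin with two inequalities for regimes II and III. Suppose $s\in[\gamma,\beta]$ and $k(s)\ge\tan\gamma$. For $\gamma\le r\le s$ we have $m(r)\cot\gamma\ge\sin r$, so $(T\circ m)'\ge1$ wherever $T\circ m$ is finite. Hence
\begin{equation}\label{eq:Tm}
T(m(r))\ge r\qquad(\gamma\le r\le s).
\end{equation}
Suppose further that $\xi$ has this label $s>\gamma$ and normal $\sigma$, with $x>\mu$, $W_2\le W_1=\tau$ and $\Delta=\sigma_2-\sigma\ge0$. Then $r=\tau-\sigma_2=s-\Delta$ satisfies $\gamma\le T(x_2)\le r\le s$, so $x_2\le m(r)$. By \eqref{eq:Ylabel} and \eqref{eq:Z}, $\xi=e^{i\tau}-1+\nu\tau e^{i\sigma}$, which gives $x_2=m(r)+2(1-\cos\sigma_2)-\nu\tau(1-\cos\Delta)$. Therefore
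\begin{equation}\label{eq:fan}
\nu\tau(1-\cos\Delta)\ge2(1-\cos\sigma_2),\qquad\Delta\le s .
\end{equation}

\begin{lemma}[Sign of the normal]\label{lem:sign}
If $\xi\in L_0\cap\intK$ and $W_2\le W_1$, then the normal $\sigma$ of $\xi$ satisfies $\sigma\le0$.
\end{lemma}
\begin{proof}
Suppose $\sigma>0$, and let $\tau=W_1$. At time $\sigma<\tau$ the characteristic is at the point $Y_R(\sigma;\xi)$, which thus lies in $\intK$. By \eqref{eq:Ylabel}, $k(s)>\tan\gamma$, and this excludes regime I. In the other regimes, $x=F_R(0)>F_R(\sigma)\ge\mu$, so $\sigma_2>0$.

If $\sigma_2>\sigma$, then $s>\tau-\sigma_2\ge\gamma$. Now \eqref{eq:fan} is impossible, because $\nu\tau<2$ and $0<\Delta<\sigma_2$.

Let $\sigma_2\le\sigma$. The function $d_\gamma(Y_R(\cdot))$ is positive at $0$ and at $\sigma$. It is concave in between, because $0<\arg(e^{i\gamma}(\xi+1))<\pi/2$. So it is positive on $[0,\sigma]$, and \eqref{eq:Tder} and \eqref{eq:Tm} give
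\[
W_2>\sigma_2+T(F_R(\sigma_2))\ge\sigma+T(m(s))\ge\tau .
\]
This contradicts $W_2\le W_1$.
\end{proof}

\paragraph{Estimates in regimes II and III} The function $k$ is bounded by its version for $\nu=1$, which is decreasing and is less than $0.74$ at $\arctan\frac34$. So $\tan\gamma<k(\gamma)$ implies $\tan\gamma<\frac34$. Also $k(\gamma)\ge\nu-\tan(\gamma/2)>\nu-k(\gamma)/2$, so $k(\gamma)>2\nu/3$. If $\nu>1/\sqrt2$, then \eqref{eq:H} gives $\tan\gamma\ge a/\nu\ge\nu/2$. Consequently
\begin{equation}\label{eq:num}
\cot\gamma>\tfrac43,\qquad \mu\cot\gamma>\tfrac8{15}\nu,\qquad \mu>\tfrac4{15}\nu^2\ \text{ if }\nu>1/\sqrt2 .
\end{equation}

For the next two lemmas let $\xi\in L_0$, $x>\mu$, $W_2(\xi)<\infty$ and $0\le\sigma_1\le-\sigma_0(\xi)$. Put
\[
Y_1=Y_R(-\sigma_1;\xi)=x_1+iz_1,\quad g_1=\nu-z_1\ge0,\quad q_1=-F_R''(-\sigma_1)>0,\quad\Delta=\sigma_1+\sigma_2 .
\]
Then $\Delta\le\pi/2$. For $\nu\le1/\sqrt2$ this follows from $\sigma_1,\sigma_2<\beta\le\pi/4$. Otherwise $\rho\cos\chi=x>\nu^2/4$, so $F_R'(\chi-\pi/2)=\rho+\cos\chi-\nu>0$, and hence $\sigma_1<\pi/2-\chi\le\pi/2-\sigma_2$.

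The relations $\xi+1=e^{-i\sigma_1}(q_1+iz_1)$ and $\xi-1=e^{i\sigma_2}(-q_2+iz_2)$ give
\begin{align}
2\sin\sigma_2-\nu(1-\cos\Delta)&=g_1\cos\Delta+q_1\sin\Delta-g_2,\label{eq:id1}\\
2\sin\sigma_1-\nu(1-\cos\Delta)&=g_2\cos\Delta+q_2\sin\Delta-g_1.\label{eq:id2}
\end{align}

\begin{lemma}[Inequality for reversal]\label{lem:K1}
If $\sigma_2>0$, $d_\gamma(Y_2)=0$ and $d_\gamma(Y_1)\ge0$, then $\nu(1-\cos\Delta)<2\sin\sigma_2$.
\end{lemma}
\begin{proof}
Suppose not. By \eqref{eq:id1} and \eqref{eq:num}, $q_1\sin\Delta\le g_2<7\nu/15$. We have $1+x\ge1.2\nu$, trivially if $\nu\le1/\sqrt2$ and by \eqref{eq:num} otherwise. So $q_1^2=|\xi+1|^2-z_1^2\ge0.44\nu^2$. Hence $\sin^2\Delta<1/2$ and $0<\Delta<\pi/4$. Moreover $\sin\sigma_2\le\sin^2(\Delta/2)\le\sin(\Delta/4)$, so $\sigma_1\ge3\Delta/4$.

Write $Y_2=i\rho_2e^{-i\gamma}$. Using $\nu>\sin\gamma$ in the last step,
\[
\rho_2\ge k(\gamma)\ge\nu-\tan(\gamma/2)\ge\nu\cos\gamma-\tfrac12\sin\gamma .
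\]
From $Y_1=e^{i\Delta}(Y_2-1+\nu\sigma_2)+2e^{i\sigma_1}-1+\nu\sigma_1$ we obtain
\begin{align*}
d_\gamma(Y_1)&=-\rho_2\sin\Delta-(1-\nu\sigma_2)\cos(\gamma+\Delta)+2\cos(\gamma+\sigma_1)-(1-\nu\sigma_1)\cos\gamma\\
&\le\cos\gamma\,\bigl[\nu(\Delta-\sin\Delta)+2(\cos\sigma_1-\cos\Delta)-(1-\cos\Delta)\bigr]+\sin\gamma\,\bigl[\tfrac32\sin\Delta-2\sin\sigma_1\bigr].
\end{align*}
The second bracket is nonpositive, because $\sigma_1\ge3\Delta/4$. In the first,
\[
2(\cos\sigma_1-\cos\Delta)\le2\sin\Delta\sin\sigma_2\le\sin\Delta\,(1-\cos\Delta),
\]
so that bracket is at most $\Delta-\sin\Delta\cos\Delta-1+\cos\Delta$. This function vanishes at $0$, has derivative $\sin\Delta\,(2\sin\Delta-1)$ and is negative at $\pi/4$. It is thus negative on $(0,\pi/4]$. So $d_\gamma(Y_1)<0$, a contradiction.
\end{proof}

\begin{lemma}[Inequality for forward motion]\label{lem:K2}
We have $\nu(1-\cos\Delta)\le2\sin\sigma_1$ in each of the following cases: (a) $g_1=0$; (b) $d_\gamma(Y_1)\le0$; (c) $-\sigma_1$ is the normal of $\xi$ and $W_2\le W_1$.
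\end{lemma}
\begin{proof}
The claim is immediate if $\sigma_1\ge\sigma_2$, since then $1-\cos\Delta\le2\sin^2\sigma_1$. So let $\sigma_2>\Delta/2$. By \eqref{eq:id2} the claim also holds whenever $g_1\le g_2\cos\Delta$. This settles (a).

(b) We have $x_1\ge x$, and $x-x_2\ge\sigma_2g_2$ by convexity of $F_D$. Hence
\[
g_2-g_1=z_1-z_2\ge(x_1-x_2)\cot\gamma\ge\tfrac23\Delta\,g_2 .
\]
So $g_1\le(1-\frac23\Delta)g_2\le g_2\cos\Delta$.

(c) Let $\tau=W_1>\gamma$. The label is $s=\tau+\sigma_1>\gamma$, so $Y_1=m(s)+i\sin s$. By (b) we may assume $k(s)>\tan\gamma$. Then \eqref{eq:fan} gives
\[
(1-\nu\tau/2)(1-\cos\Delta)\le\cos\sigma_2-\cos\Delta\le\sin\Delta\sin\sigma_1 .
\]
If $\nu s\le1+x_2$, then $q_2>0$ gives $\nu(\tau+\sin\Delta)\le\nu(s+\sigma_2)\le2$, and the claim follows from the last display.

If $\nu s>1+x_2$, then $\nu\beta>1$, so $\nu>1/\sqrt2$ and $a\le b$. Also $a-x_2\ge\nu(\beta-s)$. By \eqref{eq:g2} and $a\le\nu^2$, we get $g_2\ge\nu(a-x_2)/a\ge\beta-s$. Since $\Delta\le s$,
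\[
g_1=\sin\beta-\sin s\le(\beta-s)\cos s\le g_2\cos\Delta .\qedhere
\]
\end{proof}

\paragraph{The boundary of $S$} Let $(\tau,\xi)\in\Gs$ with $\xi\in\intK$. Call this pair \emph{active} if $W_2(\xi)=\tau$. Say that it is on the \emph{rim} if $W_1(\xi)=\tau$ or $\xi\in\Bb$. An inactive pair off the rim is interior to $\Gs$. On the rim, the normal $\sigma$ of $\xi$ lies in $(-\beta,0]$, by Lemma~\ref{lem:sign} or because $\sigma=\sigma_0$. The vector $e^{i\sigma}$ is the gradient at $\xi$ of the convex function $G(\tau;\cdot)$ or $\Phi$. It therefore supports $\{W_1\le\tau\}$, which contains $S_\tau$.

\begin{lemma}[A sufficient condition]\label{lem:easy}
Let $(\tau,\xi)\in\Gs$, $\xi\in\intK$ and $\theta=\tau-\gamma$. If $0\le\theta\le\beta$, $\nu\theta\le1-\mu$ and $F_D(\theta;\xi)\le\mu$, then $(\tau,\xi)\in S$.
\end{lemma}
\begin{proof}
Along an $R$-path in $\bar L$ put $\varphi(t)=F_D(\theta-t;\xi(t))$ for $t\le\theta$. If $\varphi(t)\le\mu$, then $F_D''(\theta-t)\ge0$. So $\theta-t\le\bar\sigma$ and $W_2\le\tau-t$. Moreover
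\[
\dot\varphi=\nu+\ip{e^{i(\theta-t)}}u-2\sin(\theta-t).
\]
Use $u=-\nu e^{i(\theta-t)}$, for which $\dot\varphi\le0$, until the path reaches $\{W_1\le\gamma\}$ or the rim. This happens by time $\theta$, and in the first case we are done.

From the rim follow the characteristic of Proposition~\ref{prop:W1}, which keeps $W_1\le\tau-t$. The inner product in $\dot\varphi$ is now constant, so $\varphi$ is convex. If the path lasts until $t=\theta$, then $W_1\le\gamma$ there and $\varphi=x\le\mu$. Otherwise it runs along $\Bb$ and ends earlier at the apex, where $\varphi=-m(\theta-t)\le0$. By convexity, $\varphi\le\mu$ throughout.
\end{proof}

\begin{lemma}[Inactive support points]\label{lem:class}
Let $(\tau,\xi)\in S$ be inactive, with $\xi\in\intK$. Suppose that $\xi$ is a local maximum of $\ip{e^{i\sigma}}\cdot$ on $S_\tau$, where $-\pi/2\le\sigma\le0$. Then $\sigma\ge\sigma_0(\xi)$. Moreover, either the pair is on the rim and $\sigma$ is the normal of $\xi$, or $d_\gamma(Y_R(\sigma;\xi))<0$. In particular, if $x>\mu$, the inequality of Lemma~\ref{lem:K2} holds with $\sigma_1=-\sigma$.
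\end{lemma}
\begin{proof}
Take a feasible path, and let $t_1>0$ be the first time at which it is active or reaches $I$. Fix $t<t_1$. Solve the dynamics backward from a point of $S_{\tau-t}$ near $\xi(t)$, with a control close to $u$ in $L^1$. The new path stays in $\intK$. The constraints on $\Phi$ and $W_1$ propagate backward, by \eqref{eq:Phidot} and Proposition~\ref{prop:W1}(iii). The path is inactive, because $W_2$ is upper semicontinuous. So its initial point lies in $S_\tau$.

By \eqref{eq:Ydot}, local maximality now has two consequences. The original path is the characteristic with normal $\sigma$ up to $t_1$. Also, for $t<t_1$, $\xi(t)$ is a local maximum of $\ip{e^{i(\sigma-t)}}\cdot$ on $S_{\tau-t}$.

Let $Y$ be the constant value of $Y_R$ on this path. Since $\xi(t)\in S_\tau$, we have $\Im Y-\nu=\ip{e^{i\sigma}}{\dot\xi(0)}\le0$. By continuity, $\sigma-t\ge\sigma_0(\xi(t))$ for $t\le t_1$, as long as $\xi(t)\ne0$.

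Suppose the path is on the rim at some $t<t_1$. The normal of $\xi(t)$ also supports $S_{\tau-t}$, so the same argument makes it the direction of $-u(t)$. It therefore equals $\sigma-t$. If $\xi(t)\in\Bb$, then $Y=a+i\nu$, so $\xi\in\Bb$ with normal $\sigma$. If $W_1(\xi(t))=\tau-t$, then $\Re Y=m(\tau-\sigma)$ with $\gamma\le\tau-\sigma\le\beta$. So $G(\tau;\xi)\ge0$, and $W_1(\xi)=\tau$ with normal $\sigma$.

Otherwise, for $t<t_1$ the pair $(\tau-t,\xi(t))$ is interior to $\Gs$, while $\xi(t)$ is not interior to $S_{\tau-t}$. This forces $W_1\ge\gamma$ along the path. Hence $\xi(t_1)\in\intK$, and the path is active at $t_1$.

We claim that $d_\gamma(Y_2)=0$ at $\xi(t_1)$. If not, then $x_2=\mu$ at $\xi(t_1)$ and at all nearby points of $\bar L$ with $x\ge\mu$. For $t$ slightly less than $t_1$, the number $\theta=\tau-t-\gamma>0$ is close to $\sigma_2(\xi(t_1))$, so $\theta<\beta$ and $\nu\theta<1-\mu$. Inactivity gives $x(t)<\mu$ or $\sigma_2(\xi(t))<\theta$. In both cases $F_D(\theta;\xi(t))<\mu$, since $F_D'<0$ on $[0,\theta]$. Lemma~\ref{lem:easy} then makes $\xi(t)$ interior to $S_{\tau-t}$, a contradiction.

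So $d_\gamma(Y_2)=0$, and hence $\sigma_2>0$ and $x>\mu$ at $\xi(t_1)$. There the left derivative of $t+W_2$ is nonnegative. By \eqref{eq:W2dot}, $\nu(1-\cos\Delta)\ge2\sin\sigma_2$ with $\sigma_1=t_1-\sigma$. Lemma~\ref{lem:K1} gives $d_\gamma(Y)<0$.
\end{proof}

\begin{lemma}[Convexity]\label{lem:hull}
Let $C_\tau=\operatorname{conv}S_\tau+\{x\le0,\ z\ge0\}$, and let $(\tau,\xi)\in\Gs$ with $\xi\in\intK$. If $\xi\in C_\tau$, then $(\tau,\xi)\in S$. In regime III the hypothesis $\xi\in C_\tau$ is not needed.
\end{lemma}
\begin{proof}
The set $\hat S=\{(\tau,\xi)\in\Gs:\xi\in C_\tau\}$ is closed. We show that from each of its pairs outside $S$ with $\xi\in\intK$, some $R$-path stays in $\hat S$ for a positive time. A maximal such path has duration at most $\tau$, and it stays in $\intK$ until it meets $S$. It must then meet $S$, which proves the first claim. Note that a pair of $\Gs\setminus S$ has $\tau\ge W_1>\gamma$.

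\emph{Interior points of $C_\tau$.} The pair is off the rim, since a rim normal supports $C_\tau$. Following feasible paths shows that $S_\tau$ lies within $O(t)$ of $S_{\tau-t}$. By convexity, a fixed neighbourhood of $\xi$ lies in $C_{\tau-t}$ for small $t$. If the pair is inactive, any control will do. If it is active, then $\sigma_2>0$, and $u=-\nu e^{i\sigma_2}$ makes $t+W_2$ decrease by \eqref{eq:W2dot}.

At a boundary point, $C_\tau$ has an outer normal $e^{i\sigma}$ with $-\pi/2\le\sigma\le0$. The value $-\pi/2$ is excluded because $0\in S_\tau$ and $z>0$.

\emph{Boundary points with $\sigma<0$.} Here $\xi$ is an inner point of a segment of the supporting line whose ends lie in $S_\tau$. Both ends have $W_1\ge\gamma$. Otherwise $S_\tau$ would contain a neighbourhood in $\bar L$ of an end, the line would support $\bar L$, and $\Bb$ would contain a segment.

The pair is inactive. Indeed, in the direction $ie^{i\sigma}$ the coordinate $x$ increases. So does $W_2$ where it is finite and $x>\mu$, with derivative $\sin(\sigma_2-\sigma)/g_2>0$. If the pair were active, one end would have $W_2>\tau$.

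Take the convex combination of feasible paths from the two ends that starts at $\xi$. It is an $R$-path. It stays in the convex sets $C_{\tau-t}$ and $\{W_1\le\tau-t\}$, and it is inactive for a positive time.

\emph{Boundary points with $\sigma=0$ do not occur.} Such a point has the form $\xi=\xi'+ih$, where $h>0$ and $\xi'$ maximizes $x$ on $S_\tau$. Then $\xi'\in\intK$. The pair $(\tau,\xi')$ is inactive: if $x\le\mu$ then $W_2\le\gamma<\tau$, and if $x>\mu$ then $\partial_zW_2=\sin\sigma_2/g_2>0$ on the segment. Since $Y_R(0;\xi')=\xi'\in\intK$, Lemma~\ref{lem:class} puts this pair on the rim with normal $0$. So $x=a$ or $x=m(\tau)$, and in both cases $x>\mu$. Lemma~\ref{lem:K2} with $\sigma_1=0$ gives $\sigma_2(\xi')=0$, contrary to Proposition~\ref{prop:W2}(i).

\emph{Regime III.} Repeat the argument with $\Gs$ in place of $\hat S$. Off the rim, use the controls of the first case. On the rim, follow the characteristic of Proposition~\ref{prop:W1}. Only an active pair outside $S$ needs attention. By Lemma~\ref{lem:easy} it has $x_2>\mu$, so $d_\gamma(Y_2)=0$. Its label satisfies $s>\gamma$ and $k(s)\ge k(\beta)>\tan\gamma$, so $d_\gamma(Y_1)>0$. By Lemma~\ref{lem:K1} and \eqref{eq:W2dot}, $t+W_2$ initially decreases along the characteristic.
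\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
The statement about regime III is part of Lemma~\ref{lem:hull}. In regime I we have $S=\Gs$ by Proposition~\ref{prop:W1}(iii), so the first conclusion of that lemma holds there too.

A feasible path from $(\tau,\xi)$ has positive duration and stays in $S$. The proximal normal therefore satisfies
\begin{equation}\label{eq:Rineq}
\lambda-\nu|p|+\ip p{-i-i\xi}\le0 .
\end{equation}
This settles the case $p=0$. Let $p=e^{i\sigma}$, which is a proximal normal of $S_\tau$ at $\xi$.

\emph{Inactive pairs, and pairs with $\tau\le\gamma$.} Near $\xi$, the set $S_\tau$ coincides with the convex set $C_\tau\cap\{W_1\le\tau\}$. So $\xi$ is a local maximum of $\ip p\cdot$ on $S_\tau$. Rim normals lie in $[-\pi/2,0]$, so $S_\tau$ contains a short segment from $\xi$ in each direction of the quadrant $\{x<0,\ z>0\}$. Hence $-\pi/2\le\sigma\le0$. Then $\ip pi\le0\le\ip p{-i\xi}$, and \eqref{eq:Rineq} is the required inequality.

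\emph{Active pairs with $\tau>\gamma$.} Here $x>\mu$. The same segments lie in $S_\tau$ if their direction has a negative inner product with $e^{i\sigma_2}$. So $-\pi/2\le\sigma\le\sigma_2\le\chi$, and $\ip p{-i\xi}\ge0$. If $\sigma\le0$, \eqref{eq:Rineq} again suffices. If $\sigma>0$, then \eqref{eq:Ham} gives
\[
H(\xi,p)\le\ip p{f(\xi)},\qquad f(\xi)=-\nu e^{i\sigma_2(\xi)}+i-i\xi .
\]
The field $f$ is Lipschitz near $\xi$. It remains to show that its trajectory satisfies $(\tau-t,\xi(t))\in S$ for small $t$, because this yields $\lambda+\ip p{f(\xi)}\le0$.

By \eqref{eq:W2dot}, $W_2(\xi(t))=\tau-t$ along this trajectory. For $\varepsilon>0$ let $\eta(t)=(\tau+\varepsilon-t,\xi(t))$, and let $e(t)$ be its distance from $S$. Then $e(0)=0$. While $e$ is small compared with $\varepsilon$, every nearest pair $(\tau',\xi')\in S$ is inactive and has $\xi'\in\intK$ and $\Re\xi'>\mu$.

Write $\eta-(\tau',\xi')=(-\lambda',p')$. By the inactive case, either $p'=0$ or $p'=|p'|e^{-i\sigma_1}$ is a direction to which Lemma~\ref{lem:class} applies. Combining \eqref{eq:Rineq} at $(\tau',\xi')$ with Lemma~\ref{lem:K2} gives
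\[
\lambda'+\ip{p'}{f(\xi')}\le|p'|\bigl[\nu(1-\cos\Delta)-2\sin\sigma_1\bigr]\le0 .
\]
Therefore $\frac12\frac d{dt}e^2\le\operatorname{Lip}(f)\,e^2$ almost everywhere while $e$ is small, and Gr\"onwall's inequality gives $e\equiv0$. The time interval does not depend on $\varepsilon$. Since $S$ is closed, letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bony(1969)]{bony} Bony J-M (1969) Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. Ann Inst Fourier 19:277--304
\bibitem[Cardaliaguet(1996)]{cardaliaguet} Cardaliaguet P (1996) A differential game with two players and one target. SIAM J Control Optim 34:1441--1460
\bibitem[Chentsov(1976)]{chentsov} Chentsov AG (1976) On a game problem of converging at a given instant of time. Math USSR Sb 28:353--376
\bibitem[Elliott and Kalton(1972)]{elliott} Elliott RJ, Kalton NJ (1972) The existence of value in differential games. Mem Amer Math Soc 126
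\bibitem[Isaacs(1965)]{isaacs} Isaacs R (1965) Differential Games. Wiley, New York
\bibitem[Krasovskii and Subbotin(1988)]{krasovskii} Krasovskii NN, Subbotin AI (1988) Game-Theoretical Control Problems. Springer, New York
\bibitem[Lewin and Olsder(1979)]{lewin} Lewin J, Olsder GJ (1979) Conic surveillance evasion. J Optim Theory Appl 27:107--125
\bibitem[Patsko and Turova(2001)]{patsko1} Patsko VS, Turova VL (2001) Level sets of the value function in differential games with the homicidal chauffeur dynamics. Int Game Theory Rev 3:67--112
\bibitem[Patsko and Turova(2009)]{patsko2} Patsko VS, Turova VL (2009) Numerical investigation of the value function for the homicidal chauffeur problem with a more agile pursuer. In: Advances in Dynamic Games and Their Applications. Birkh\"auser, Boston
\bibitem[Reeds and Shepp(1990)]{reeds} Reeds JA, Shepp LA (1990) Optimal paths for a car that goes both forwards and backwards. Pacific J Math 145:367--393
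\bibitem[Ruiz(2026a)]{ruizA} Ruiz U (2026a) Minimum-time escape from the conic field of view of a Reeds--Shepp pursuer: classification and game value for a slower or equally fast evader. arXiv:2610.27629
\bibitem[Ruiz(2026b)]{ruizB} Ruiz U (2026b) Minimum-time escape from the conic field of view of a Reeds--Shepp pursuer: the faster evader. arXiv:2610.38125
\bibitem[Ruiz(2026c)]{ruizC} Ruiz U (2026c) Minimum-time escape from the conic field of view of a differential-drive pursuer. arXiv:2612.40310
\end{thebibliography}
\end{document}
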